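# How Fast Can Sequential Feedback Optimization Be? Nearly Tight Bounds for Replicated Linear Dynamics and Nonlinear Cascades with Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many time steps are needed to find the optimal steady state of a contractive plant when, as in sequential feedback optimization (SFO), linearizations are available only at states that the plant visits. The state is measured without noise, and the inputs are bounded, with a margin around the set-points. We give a deterministic controller, and lower bounds that hold for all randomized controllers when the number of inputs is polynomially large. For every smooth contractive cascade of $r$ fully actuated nonlinear stages with time constant $\tau$, and strongly convex steady-state costs with condition number $\kappa$, the optimal time is $\sqrt\kappa+\tau\kappa^{\max\{0,\,1/2-3/(4r)\}}$ up to logarithmic factors. For stable linear dynamics with a nonlinear output, both bounds are expressed through the controllability Gramian. For sufficiently many copies of any one such system, and a sufficiently loose smoothness bound away from equilibrium, the optimal time at fixed accuracy is $\max_{\kappa^{-3/4}\le d\le1}d^{-2/3}T(d)$ up to a factor $\kappa^{o(1)}$. Here $T(d)$ is the time needed to shift the steady state by $d$. We prove corresponding bounds for stationary points of nonconvex costs.

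## I. Introduction

Feedback optimization (FO) runs an optimization algorithm in closed loop with a physical plant in order to bring the plant to its best steady state [1]. For nonlinear plants, the required steady-state sensitivity is hard to compute. The sequential feedback optimization (SFO) of Huang and Grammatico [2] replaces it by the sensitivity of the linearization at the measured state. Their hybrid scheme H-SFO [3] adds least-squares or extremum seeking corrections to shorten the transient. The speed-up is observed in wind farm simulations, whereas the theorem in [3] concerns the asymptotic error.

This leaves open how short the transient can be. A controller that linearizes only at the measured state must move the plant to a point to learn the gradient there. If it lets the plant settle before each gradient step, it pays the time constant $\tau$ per step. Even with acceleration, it then spends about $\tau\sqrt\kappa$ steps on a cost with condition number $\kappa$. The question is how much of this product is unavoidable.

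Earlier work falls into three groups. The first bounds the controller gain so that timescale separation guarantees stability [4], [5]. The second removes timescale separation under extra hypotheses: a dominance condition that can be enforced by regularization [6], or a linear model with a cost gradient that can be evaluated at a predicted steady state [7]. Neither group gives lower bounds for arbitrary controllers. The third studies complexity without a plant, for gradient oracles [8]–[10], delayed gradients [11], [12], and continuous-time algorithms of fixed order [13]. Closest to our analysis is the result of Carmon et al. [14] that about $d^{-2/3}$ minimizations over balls of radius $d$ are necessary and sufficient for convex optimization. That count does not charge for travel between or inside the balls.

This paper ties the optimization time to the time $T(d)$ in which the plant can be moved between steady states whose inputs are a distance $d$ apart. For the plant classes treated below, the optimal time is governed by

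$$\max_{\kappa^{-3/4}\le d\le 1}d^{-2/3}\,T(d)\quad\text{(strongly convex costs)},\qquad \varepsilon^{-2}\,T(\varepsilon)\quad\text{($\varepsilon$-stationary points)}.\tag{1}$$

There are three contributions. Throughout, measurements are exact, inputs have a margin around the set-points, and the lower bounds require polynomially many inputs.

First, we construct an accelerated method that uses $\kappa^{1/2+o(1)}$ gradients at fixed accuracy and makes at most $\kappa^{o(1)}d^{-2/3}$ moves longer than $d$, for all $d$ at once.

Second, for all stable linear dynamics we prove upper and lower bounds of the form (1), with transfer times computed from the Gramian. They match, up to $\kappa^{o(1)}\log(1/\varepsilon)$ in the strongly convex case and up to a constant in the nonconvex case, for many copies of any one system under a loose off-equilibrium smoothness bound.

Third, for every smooth contractive cascade of $r$ fully actuated nonlinear stages, we determine the optimal time up to logarithms. The factor multiplying $\tau$ is $1$ for $r=1$ and $\kappa^{1/2-3/(4r)}$ for $r\ge2$. The controller needs no global model, while the lower bound holds even if the dynamics are known. The lower bounds cover both variants of H-SFO with any choice of weights.

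## II. Problem Formulation

The plant is

$$x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k,u_k),\tag{2}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U:=\{u\in\mathbb R^p:\|u\|\le2\}$. Norms are Euclidean. The maps $f,g$ are continuously differentiable and $f$ is a contraction in $x$, so every constant input $u\in\mathbb R^p$ has a unique steady state $\phi(u)$. The plant starts at $x_0=\phi(0)$. Set-points are sought in the unit ball $\mathcal Q$, which leaves a margin for transient inputs.

Given a continuously differentiable cost $J(u,y)$, put

$$\ell(x,u):=J(u,g(x,u)),\qquad \Phi(u):=\ell(\phi(u),u).$$

The aim is to minimize the steady-state cost $\Phi$.

**Assumption 1.** For some $\tau\ge1$, the dynamics are of one of two types.

- **(L)** *Linear dynamics.* $f(x,u)=Ax+Bu$ with $\|A\|\le1-1/\tau$. We write $H:=(I-A)^{-1}B$ and $\Gamma:=\max\{1,\sum_{j\ge0}\|A^jB\|\}$.
- **(N)** *Nonlinear cascade of depth $r$.* $x=(x^1,\dots,x^r)$ with $x^i\in\mathbb R^p$, and $f(x,u)=x+F(x,u)/\tau$. With $x^0:=u$, the block $F^i$ depends only on $x^{i-1},\dots,x^r$. For some $M\ge1$, on all of $\mathbb R^n\times\mathbb R^p$, the Jacobian $\nabla F$ is bounded by $M$ and $M$-Lipschitz, $\|(\partial F^i/\partial x^{i-1})^{-1}\|\le M$, and $\|\nabla_xf\|\le1-1/(M\tau)$.

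Every Schur stable linear system is of type (L) in suitable coordinates. Type (N) allows feedback from later stages to earlier ones. In both cases $g$ may be nonlinear and may depend on the whole state.

**Assumption 2.** The gradient $\nabla\Phi$ is $1$-Lipschitz on $\mathbb R^p$. For each $u\in\mathcal Q$, the map $x\mapsto\nabla\ell(x,u)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on the unit ball around $\phi(u)$. In addition, one of the following holds.

- **(SC)** $\Phi$ is $1/\kappa$-strongly convex with minimizer $u^*\in\mathcal Q$. An *$\varepsilon$-solution* is a point $\hat u$ with $\|\hat u-u^*\|\le\varepsilon$. We set $\nu:=\kappa/\varepsilon$.
- **(NC)** $\{u:\Phi(u)\le\Phi(0)\}\subseteq\mathcal Q$. An *$\varepsilon$-solution* is a point $\hat u$ with $\|\nabla\Phi(\hat u)\|\le\varepsilon$. We set $\nu:=1/\varepsilon$.

We take $\kappa\ge600$, $\Lambda\ge3$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/4$ is an absolute constant. No small-gain condition is imposed.

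An *admissible controller* is any measurable, possibly randomized rule of the following kind. At step $k$, it uses its past observations to choose an input $u_k\in\mathcal U$ and a trial input $u_k'\in\mathcal U$. It then observes $x_k$, the values and Jacobians of $f$ and $g$ at $(x_k,u_k)$, and the value $g(f(x_k,u_k'),u_k')$. After $N$ steps it returns $\hat u\in\mathcal U$. It knows $J$, and its memory and computation are unlimited. The trial input is included only to cover the extremum seeking variant in [3].

For fixed $f$, let $N^*$ be the least $N$ for which some admissible controller returns an $\varepsilon$-solution with probability at least $2/3$, for every pair $(J,g)$ satisfying the chosen case of Assumption 2. This controller may know $f$ in advance. It may not evaluate $g$ at arbitrary states, since the problem could then be solved offline.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in statements about type (N), where they may depend on $r$ and $M$.

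## III. Nested SFO Design

The controller has two components. A planner chooses set-points, and a transfer routine moves the plant between them. On reaching a set-point $u$, the controller applies it for one step and evaluates the SFO gradient of [2],

$$\nabla_{\rm SFO}(x,u):=\nabla_u\ell+\big[(I-\nabla_xf)^{-1}\nabla_uf\big]^\top\nabla_x\ell ,\tag{3}$$

with all derivatives taken at $(x,u)$. This equals $\nabla\Phi(u)$ when $x=\phi(u)$. We call the transfer and the evaluation together a *query* at $u$.

**Transfers for linear dynamics.** The first linearization reveals $A$ and $B$. Let $W_t:=\sum_{j<t}A^jBB^\top(A^\top)^j$. For $d>0$ and $\eta\ge0$, define

$$T_i(d,\eta):=\min\big\{t\ge1:\ HH^\top-td^{-2}W_t-\eta^2I\ \text{has fewer than $i$ positive eigenvalues}\big\}.\tag{4}$$

Thus $T_1(d,0)$ is the least time in which every steady-state shift $H\delta$ with $\|\delta\|\le d$ can be produced by an input of root-mean-square size at most one. The parameter $\eta$ is a relative tolerance, and $T_i$ disregards the $i-1$ slowest directions.

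To move from $z$ to $z'=z+\delta$ with $\|\delta\|\le d$, take $\eta>0$ and $t=T_1(d,\eta)$, and solve

$$\min_{w,e}\ \frac{d^2}{t}\sum_{j=0}^{t-1}\|w_j\|^2+\frac{\|e\|^2}{\eta^2}\quad\text{subject to}\quad\sum_{j=0}^{t-1}A^{t-1-j}Bw_j+e=H\delta.\tag{5}$$

Put $w_j=0$ for $j<0$ and $w_j=\delta$ for $j\ge t$, and apply the moving average

$$u_j=z+\frac1t\sum_{i=0}^{t-1}w_{j-i},\qquad 0\le j<2t.\tag{6}$$

The averaging turns an energy bound into an amplitude bound.

**Transfers for nonlinear cascades.** One Newton step estimates the new steady state. The controller then steers toward this estimate in short blocks, treating the plant as a chain of $r$ integrators, and repeats. Appendix C specifies the routine.

**Planner.** In case (NC), the planner starts at $z=0$ and obtains a gradient estimate $\hat g$ by a query at $z$. It stops if $\|\hat g\|\le3\varepsilon/4$. Otherwise it repeats from $z-(\varepsilon/2)\hat g/\|\hat g\|$.

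In case (SC), the planner nests $L$ accelerated loops, so that long moves are rare. Its parameters are real numbers $b_1,\dots,b_L\ge1$ with product $4\sqrt\kappa$. Put $m_j:=\lceil4b_j\rceil$ and $\omega_i:=i(i+1)/4$.

**Algorithm 1: Nested SFO, case (SC).**

Start from $z=0$. Replace $z$ by the first output of $\mathrm{Call}_L(z)$, and do so $\lceil\log_2(1/\varepsilon)\rceil$ times. Transfer to $z$ and return $\hat u=z$.

$\mathrm{Call}_0(z)$: obtain $\hat g$ by a query at $z$, and return $(a,v)$ with $a=v=\mathrm{proj}_{\mathcal Q}(z-\hat g/2)$.

$\mathrm{Call}_j(z)$, for $j\ge1$:

1. Set $a_0=v_0=z$ and $m=m_j$.
2. For $i=1,\dots,m$, compute
$$z_i=\frac{(i-1)a_{i-1}+2v_{i-1}}{i+1},\qquad(a_i,\tilde v_i)=\mathrm{Call}_{j-1}(z_i),\qquad v_i=\mathrm{proj}_{\mathcal Q}\Big(v_{i-1}-\frac i2(z_i-\tilde v_i)\Big).$$
3. Choose $i^*\in\{1,\dots,m\}$ maximizing $\|v_{i^*}-z\|$, and set $\alpha=b_j^2/(\omega_m+\omega_{i^*})$.
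4. Return
$$a=\frac{\omega_ma_m+\omega_{i^*}a_{i^*}}{\omega_m+\omega_{i^*}},\qquad v=\alpha v_m+\alpha v_{i^*}+(1-2\alpha)z.$$

We use two schedules.

- The *uniform schedule* has $L=\lceil\sqrt{\log\kappa}\,\rceil$ and equal $b_j$.
- The *squaring schedule* has $L=\lceil\log_2\log_2(4\sqrt\kappa)\rceil$ and $b_1\cdots b_j=(4\sqrt\kappa)^{2^{j-L}}$ for $1\le j\le L$.

*Relation to existing methods.* Step 2 is an inexact accelerated proximal iteration in the manner of Güler [15] and Monteiro and Svaiter [16]. Its use on top of a local solver is the idea of [14]. Here the local solver is the same method at a smaller scale. Steps 3 and 4 make the progress of each call pay for its largest excursion, which lets us bound the movement at all scales together. Ordinary path lengths of gradient descent are studied in [17], and the cost of fast linear transfers in [18].

## IV. Complexity Analysis

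### A. Auxiliary lemmas

The first lemma bounds the movement of the planner. Let $n_q$ be the number of queries. List the query points in order, followed by $\hat u$, and let $d_1,\dots,d_{n_q}$ be the consecutive distances.

**Lemma 1.** *Let Assumption 2 hold. Suppose that every query has gradient error at most $\zeta$, where $\zeta:=\varepsilon/4$ in case (NC) and $\zeta:=\varepsilon^2/(32\kappa m_1\cdots m_L)$ in case (SC). Then all set-points lie in $\mathcal Q$, and $\hat u$ is an $\varepsilon$-solution. Moreover:*

*(i) In case (NC), $n_q\le4\varepsilon^{-2}+1$ and $d_i\le\varepsilon/2$.*

*(ii) In case (SC) with the uniform schedule, put $\Omega_\kappa:=\exp(C\sqrt{\log\kappa}\,\log\log\kappa)=\kappa^{o(1)}$. Then*
$$n_q\le\Omega_\kappa\sqrt\kappa\,\log(1/\varepsilon),\qquad\sum_id_i^{2/3}\le\Omega_\kappa .$$

*(iii) In case (SC) with the squaring schedule,*
$$n_q\le\sqrt\kappa\,(\log\nu)^C,\qquad\sum_id_i^{1/2}\le\kappa^{1/8}(\log\kappa)^C,\qquad\sum_id_i\le(\log\kappa)^C.$$

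The proof is in Appendix B. Part (ii) implies that at most $\Omega_\kappa d^{-2/3}$ moves are longer than $d$. The next lemma converts distance into time.

**Lemma 2.** *Let $z,z'\in\mathcal Q$.*

*(i) For type (L), if $\|z'-z\|\le d$, the input (6) lies in $\mathcal U$. In $2T_1(d,\eta)$ steps it takes any state $x$ to within $\|x-\phi(z)\|+\eta d$ of $\phi(z')$.*

*(ii) For type (N), let $\vartheta\in(0,1)$ and let a bound $d\ge\|x-\phi(z')\|$ be known. An admissible routine that knows only $\tau,r,M$ about $f$ takes $x$ to within $\vartheta$ of $\phi(z')$ in at most $C(1+\tau d^{1/r})\log^2((2+d)/\vartheta)$ steps.*

The proof is in Appendix C.

For the lower bounds, we place the unknown part of the cost behind a slowly reacting function of the state. Let $S$ be a subspace of $\mathbb R^p$, and let $\beta\ge1$ and $R\ge2$. A *$(\beta,R)$-readout* is a map $\psi:\mathbb R^n\to S$ with three properties:

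- $\psi(\phi(u))=\mathrm{proj}_Su$ for all $u$;
- $\nabla\psi$ is bounded by $\beta$ and $\beta$-Lipschitz;
- $\|\psi\|\le R$ on all states reachable from $x_0$ with inputs in $\mathcal U$.

The readout is *$(t,d)$-slow* if, from any reachable state, any two input sequences in $\mathcal U$ of the same length less than $t$ lead to readouts at most $d$ apart.

**Lemma 3.** *In case (SC), let $K$ be an integer with $1\le K\le\sqrt{\kappa/128}$, and put $\gamma=K^{-3/2}/34$. In case (NC), put $K=\lfloor c_1\varepsilon^{-2}\rfloor$ and $\gamma=c_2\varepsilon$, for suitable absolute constants $c_1>0$ and $c_2\ge1$. Suppose that $f$ has a $(t,\gamma/2)$-slow $(\beta,R)$-readout, and that*
$$\Lambda\ge3\beta^2,\qquad\dim S\ge CR^2\nu^2\log(\nu t).$$
*Then $N^*>Kt$. For $t=1$, the conclusion holds without a readout if $p\ge C\nu^2\log\nu$.*

The proof is in Appendix D. It uses randomly rotated chain functions adapted from [9], [10].

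### B. Main results

For linear dynamics, define

$$\Theta_i(\eta):=\begin{cases}\displaystyle\max_{\kappa^{-3/4}\le d\le1}d^{-2/3}\,T_i(d,\eta)&\text{in case (SC)},\\[2mm]\varepsilon^{-2}\,T_i(\varepsilon,\eta)&\text{in case (NC)},\end{cases}$$

where maxima over $d$ are understood as suprema. Let $\Omega:=C\,\Omega_\kappa\log(1/\varepsilon)$ in case (SC), and $\Omega:=C$ in case (NC).

**Theorem 1.** *Let the dynamics be of type (L), and let Assumption 2 hold. Put*
$$\eta_-:=(3/\Lambda)^{1/2},\qquad\eta_+:=\frac{c}{\Lambda\Gamma\nu^3},\qquad p_0:=\big\lceil C\Lambda\Gamma^2\nu^2\log(\tau\Lambda\Gamma\nu)\big\rceil .$$
*The controller of Section III, with the uniform schedule, finds an $\varepsilon$-solution in at most $\Omega\,\Theta_1(\eta_+)$ steps. If $p\ge p_0$, then*
$$c\,\Theta_{p_0}(\eta_-)\le N^*\le\Omega\,\Theta_1(\eta_+).$$

The two bounds involve the same matrix because of a duality. If the steady state cannot be shifted quickly, then the weighted least-squares estimate of the input from the state is a slow readout. The differences in index and tolerance disappear for replicated systems.

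**Corollary 1.** *Fix any system $(A_0,B_0)$ of type (L), and fix $\varepsilon$ and, in case (SC), $\kappa$. Let $\Theta:=\Theta_1(0)$ be computed for this system. If $\Lambda$ is sufficiently large, and the plant consists of sufficiently many copies of the system (depending also on $\Lambda$), coupled only through $g$ and $J$, then*
$$c\,\Theta\le N^*\le\Omega\,\Theta .$$

This is (1) with $T(d)=T_1(d,0)$. The factors $c$ and $\Omega$ do not depend on the system, its order or its time constants. Both results are proved in Appendix E.

For nonlinear cascades no replication is needed, and $\Lambda$ may be a constant.

**Theorem 2.** *Let $f$ be any dynamics of type (N), and let Assumption 2 hold. Put*
$$\Theta:=\begin{cases}\sqrt\kappa+\tau\,\kappa^{\max\{0,\ 1/2-3/(4r)\}}&\text{in case (SC)},\\ \varepsilon^{-2}+\tau\,\varepsilon^{-2+1/r}&\text{in case (NC)}.\end{cases}$$
*The controller of Section III, with the squaring schedule, finds an $\varepsilon$-solution in at most $\Theta\,(\log\Lambda\nu)^C$ steps, knowing only $\tau,r,M$ about $f$ in advance. Conversely, if $\Lambda\ge C$ and $p\ge C\nu^2\log(\tau\nu)$, then $N^*\ge c\,\Theta$.*

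The proof is in Appendix F. For large $\tau$, Theorem 2 improves on the settle-then-step time $\tau\sqrt\kappa$ by a power of $\kappa$ at every fixed depth. It also shows that, from depth two on, no correction computed from the available measurements can remove the remaining power.

## V. Examples

This section evaluates the bounds analytically. No simulations are reported.

### A. Lag and transport delay

Let each copy be a scalar lag followed by a delay of $D$ steps:

$$\xi^0_{k+1}=\xi^0_k+(u_k-\xi^0_k)/\tau_0,\qquad\xi^i_{k+1}=\xi^{i-1}_k\quad(1\le i\le D),$$

with $\tau_0\ge1$. The time $T(d)=T_1(d,0)$ does not depend on the state coordinates, so we may compute it in these.

A shift by $d$ needs at least $D+1$ steps to reach the last cell. It also needs at least $\tau_0d$ steps, since an input of root-mean-square size one moves $\xi^0$ by at most $t/\tau_0$ in $t$ steps. Conversely, for $d\le1/2$, inputs in $[0,1]$ bring $\xi^0$ to $d$ in $\lceil2\tau_0d\rceil$ steps, and holding it there for $D$ steps completes the shift. With (7) below, $T(d)$ is of order $1+D+\tau_0d$ for all $d\le1$.

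Under the conditions of Corollary 1, and up to the factor $\Omega$, the optimal times are therefore

$$(1+D)\sqrt\kappa+\tau_0\quad\text{(SC)},\qquad(1+D)\,\varepsilon^{-2}+\tau_0\,\varepsilon^{-1}\quad\text{(NC)}.$$

In case (SC), the delay is paid once per gradient, as in [11], [12], whereas the lag is paid essentially once. This suggests that wake travel time is a more serious obstacle in wind farms than actuator lag. The theorems do not, however, cover the nonlinear flow model used in [3].

### B. A nonlinear cascade

Let $F^i=-x^i+\frac12x^{i-1}+\frac18\sin x^{i-1}+\frac18\sin x^{i+1}$, with $x^{r+1}:=0$ and the sine taken componentwise. These dynamics are of type (N) with $M=4$. Under the conditions of Theorem 2, and up to logarithms, the factor multiplying $\tau$ in the optimal time is as follows.

| Depth $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Case (SC) | $1$ | $\kappa^{1/8}$ | $\kappa^{1/4}$ | $\kappa^{5/16}$ |
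| Case (NC) | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-5/3}$ | $\varepsilon^{-7/4}$ |

## VI. Conclusion

When linearizations are confined to visited states, the speed of feedback optimization depends on how quickly the plant can make small changes of steady state. We determined the resulting complexity, up to subpolynomial factors, for replicated linear dynamics and for nonlinear cascades. The results assume exact measurements and an input margin, and the lower bounds need many inputs.

Open problems include plants with few inputs, the gap between $T_1$ and $T_{p_0}$ when only a few directions are slow, active input constraints, and noisy measurements.

## Appendix A. Preliminary bounds

*Type (L).* For $\eta>0$, put $\Sigma:=td^{-2}W_t+\eta^2I$ and $P:=H^\top\Sigma^{-1}H$. By congruence with $\Sigma^{-1/2}$, the number of positive eigenvalues of $HH^\top-\Sigma$ equals the number of eigenvalues of $P$ above one. The optimal value of the least-norm problem (5) is $\delta^\top P\delta$.

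The time $T_i(d,\eta)$ is nondecreasing in $d$ and nonincreasing in $i$ and $\eta$. Since $W_t$ is nondecreasing in $t$,

$$T_i(bd,\eta)\le b^2\,T_i(d,\eta)\qquad\text{for integers }b\ge1.\tag{7}$$

The choice $w_j=\delta$, $e=A^tH\delta$ in (5) gives $\|P\|\le d^2+e^{-2t/\tau}\Gamma^2/\eta^2$. Hence

$$T_1(d,\eta)\le\lceil\tau\log(2\Gamma/\eta)\rceil\qquad(d\le1/2,\ 0<\eta\le1).\tag{8}$$

Every reachable state has norm at most $2\Gamma$.

*Type (N).* The Neumann series gives $\|(\nabla_xF)^{-1}\|\le M$. The matrix $(I-\nabla_xf)^{-1}\nabla_uf=-(\nabla_xF)^{-1}\nabla_uF$ is therefore bounded by $C$ and $C$-Lipschitz, and so is $\nabla\phi$. Also,
$$\|x_{k+1}-x_0\|\le\Big(1-\frac1{M\tau}\Big)\|x_k-x_0\|+\frac{2M}\tau,$$
so every reachable state is within $2M^2$ of $x_0$.

*Gradient error.* For $u\in\mathcal Q$ and $\|x-\phi(u)\|\le1$, Assumption 2 and (3) give

$$\|\nabla_{\rm SFO}(x,u)-\nabla\Phi(u)\|\le\|x-\phi(u)\|\cdot\begin{cases}2\Gamma\Lambda&\text{for type (L)},\\ C\Lambda&\text{for type (N)}.\end{cases}\tag{9}$$

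The evaluation step of a query does not increase $\|x-\phi(u)\|$, because $f$ is a contraction.

## Appendix B. Proof of Lemma 1

*Case (NC).* At termination, $\|\nabla\Phi(z)\|\le\varepsilon$. Before termination, $\langle\nabla\Phi(z),\hat g/\|\hat g\|\rangle\ge\varepsilon/2$, so each move lowers $\Phi$ by at least $\varepsilon^2/4-\varepsilon^2/8=\varepsilon^2/8$. The iterates therefore stay in $\mathcal Q$. A global minimizer lies in $\mathcal Q$, so smoothness gives $\Phi(0)-\min\Phi\le1/2$. This proves (i).

*Case (SC).* Since $4b_j\le m_j\le5b_j$, we have $4b_j^2\le\omega_{m_j}\le7.5\,b_j^2$, and hence $1/15\le\alpha\le1/4$. All points in Algorithm 1 thus lie in $\mathcal Q$. Put
$$\sigma_j:=\tfrac12(b_1\cdots b_j)^2,\qquad e_j:=2\zeta m_1\cdots m_j,\qquad\varrho_j:=2\cdot13^j .$$
Fix $q\in[1/2,1]$. Define $V_0:=2$ and

$$V_j:=8V_{j-1}\Big(\sum_{i\le m_j}i^{-2q/(2-q)}\Big)^{1-q/2}+8\varrho_j\sum_{i\le m_j}i^{-q}.\tag{10}$$

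We claim that every execution of $\mathrm{Call}_j(z)$, with output $(a,v)$, has a number $E\ge0$ with the following properties.

- **(a)** $\sigma_j(\Phi(a)-\Phi(w)-e_j)+\frac12\|v-w\|^2+E\le\frac12\|z-w\|^2$ for all $w\in\mathcal Q$.
- **(b)** $\|a-z\|\le\varrho_j\sqrt E$.
- **(c)** In the list consisting of $z$, the query points of the call and $a$, the $q$-th powers of the consecutive distances sum to at most $V_jE^{q/2}$.

*Step 1 (level zero).* Smoothness and convexity give
$$\Phi(a)-\Phi(w)\le\langle\hat g,a-w\rangle+2\zeta+\tfrac12\|a-z\|^2 .$$
The projection gives $\langle\hat g,a-w\rangle\le\|z-w\|^2-\|a-w\|^2-\|a-z\|^2$. Thus (a)–(c) hold with $E=\|a-z\|^2/4$.

*Step 2 (progress).* Let $j\ge1$. Let $E_i$ belong to the $i$-th subcall, and write $\sigma=\sigma_{j-1}$ and $\delta_i=z_i-\tilde v_i$. Property (a) of that subcall reads
$$\sigma(\Phi(a_i)-\Phi(w)-e_{j-1})+E_i\le\langle\delta_i,z_i-w\rangle-\tfrac12\|\delta_i\|^2 .$$
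Take this inequality with weight $i/2$, and add its instance at $w=a_{i-1}$ with weight $\omega_{i-1}$. We have $\omega_{i-1}+i/2=\omega_i$ and $\omega_iz_i-\omega_{i-1}a_{i-1}=(i/2)v_{i-1}$. With $\Delta_i:=\Phi(a_i)-\Phi(w)$, we obtain

$$\begin{aligned}\sigma(\omega_i\Delta_i-\omega_{i-1}\Delta_{i-1}-\omega_ie_{j-1})+\omega_iE_i&\le\tfrac i2\langle\delta_i,v_{i-1}-w\rangle-\tfrac{\omega_i}2\|\delta_i\|^2\\&\le\tfrac12\|v_{i-1}-w\|^2-\tfrac12\|v_i-w\|^2 .\end{aligned}$$

The last inequality uses $\omega_i\ge i^2/4$ and nonexpansiveness of the projection. Since $\sum_{i\le t}\omega_i\le m\omega_t$, summation gives, for $0\le t\le m$,

$$\sigma\omega_t(\Delta_t-e_j)+\tfrac12\|v_t-w\|^2+\sum_{i\le t}\omega_iE_i\le\tfrac12\|z-w\|^2.\tag{11}$$

Combine (11) for $t=m,\ i^*,\ 0$ with weights $\alpha,\ \alpha,\ 1-2\alpha$. By convexity, the first terms sum to at least $\sigma_j(\Phi(a)-\Phi(w)-e_j)$. Put $\rho:=\|v_{i^*}-z\|$. By the variance identity, the second terms sum to at least $\frac12\|v-w\|^2+\frac12\alpha(1-2\alpha)\rho^2$. The bounds on $\alpha$ now give (a) with
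$$E:=\frac1{60}\Big(\rho^2+\sum_{i\le m}i^2E_i\Big).$$

*Step 3 (movement).* Property (b) of the subcalls gives $\|a_i-z\|\le\max\{\|a_{i-1}-z\|,\rho\}+\varrho_{j-1}\sqrt{E_i}$. By induction on $i$ and the Cauchy–Schwarz inequality,
$$\|a_i-z\|\le\varrho_{j-1}\Big(\rho+\sum_{l\le m}\sqrt{E_l}\Big)\le\varrho_{j-1}\sqrt{(1+\pi^2/6)\,60E}\le\varrho_j\sqrt E .$$
The same bound holds for every $v_i$ and for $a$, which proves (b).

Consequently $\|z_i-a_{i-1}\|\le4\varrho_j\sqrt E/i$ and $\|a-a_m\|\le2\varrho_j\sqrt E$. These connecting moves contribute at most $8\varrho_jE^{q/2}\sum_ii^{-q}$ to the sum in (c). The subcalls contribute at most $V_{j-1}\sum_iE_i^{q/2}$, and Hölder's inequality gives
$$\sum_iE_i^{q/2}\le(60E)^{q/2}\Big(\sum_ii^{-2q/(2-q)}\Big)^{1-q/2}.$$
Deleting intermediate points that are not queried cannot increase the sum, because $q\le1$. This proves (c), and hence the claim.

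*Step 4 (restarts).* We have $\sigma_L=8\kappa$ and $\sigma_Le_L=\varepsilon^2/2$. Suppose that $\|z-u^*\|\le2^{-l}$, where $2^{-l}\ge\varepsilon$. Property (a) at $w=u^*$ and strong convexity give
$$4\|a-u^*\|^2+E\le4^{-l}.$$
Each restart thus halves the distance bound, so $\hat u$ is an $\varepsilon$-solution. Moreover,
$$\sum_id_i^q\le V_L\sum_{l\ge0}2^{-lq}\le4V_L,\qquad n_q\le5^L\cdot4\sqrt\kappa\,\lceil\log_2(1/\varepsilon)\rceil .$$

*Step 5 (schedules).* For the uniform schedule, $m_j\le\exp(C\sqrt{\log\kappa})$. With $q=2/3$, the first sum in (10) is harmonic and the second is at most $m_j$. Hence $V_L\le(C\log\kappa)^Lm_1$, which gives (ii).

For the squaring schedule, $C^L$ is at most a power of $\log\kappa$. Put $\pi_j:=(4\sqrt\kappa)^{2^{j-L}}$. Then $\pi_0\le2$, $\pi_{j-1}=\pi_j^{1/2}$ and $m_j\le10\pi_j^{1/2}$. With $q=1/2$, (10) gives
$$V_j\le C\pi_j^{1/8}V_{j-1}+C\varrho_j\pi_j^{1/4},$$
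so $V_j\le C^{j+1}\pi_j^{1/4}$ by induction. With $q=1$, it gives $V_j\le CV_{j-1}+C\varrho_j\log\kappa$. This proves (iii). ∎

## Appendix C. Proof of Lemma 2

*Part (i).* At $t=T_1(d,\eta)$ we have $P\preceq I$, so the value of (5) is at most $d^2$. Hence $\|e\|\le\eta d$ and, by Cauchy–Schwarz, $\sum_{0\le j<t}\|w_j\|\le t$. Each input in (6) is therefore a convex combination of $z$ and $z'$ plus a vector of norm at most one, and so lies in $\mathcal U$.

From $\phi(z)$, the input $z+w_j$ reaches $\phi(z')-A^{k-t}e$ at every time $k\ge t$. At time $2t$, each of its shifts by $0,\dots,t-1$ steps is thus within $\eta d$ of $\phi(z')$. By linearity, so is their average. An initial state error is not amplified, since $\|A\|<1$.

*Part (ii).* It suffices to halve a known bound $d>\vartheta$ in $C(1+\tau d^{1/r})\log(2/\vartheta)$ steps. Let $\lambda\in(0,1)$ be a small constant depending on $r,M$, and set
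$$m:=r+\lceil\tau(d/\lambda)^{1/r}\rceil,\qquad s:=m/\tau .$$
If $s>\lambda$, hold the input $z'$ for $\lceil M\tau\rceil\le 2Mm/\lambda$ steps. By contractivity this halves the error. Now assume $s\le\lambda$, and note that $d\le\lambda s^r$. The constants in Steps 1–4 do not depend on $\lambda$.

*Step 1 (target).* Apply $z'$ once at the current state $x$. This reveals $F(x,z')$ and its Jacobian. Put
$$\hat x:=x-\nabla_xF(x,z')^{-1}F(x,z'),\qquad D_i:=\frac{\partial F^i}{\partial x^{i-1}}(x,z').$$
Lipschitz continuity of $\nabla F$ gives $\|\hat x-\phi(z')\|\le Cd^2$ and $\|F(\hat x,z')\|\le Cd^2$. For small $\lambda$, the first bound is at most $d/4$. Both $x$ and the new state are then within $2d$ of $\hat x$.

*Step 2 (scaling).* Put $\xi^0:=u-z'$, $\xi^i:=(x^i-\hat x^i)/s^i$, and $\xi:=(\xi^1,\dots,\xi^r)$. Initially $\|\xi\|\le2d/s^r\le2\lambda$. The dynamics become

$$\xi^i_{k+1}=\xi^i_k+\frac1m\big(D_i\xi^{i-1}_k+w^i_k\big),\qquad w_k^i:=\frac{F^i(x_k,u_k)}{s^{i-1}}-D_i\xi_k^{i-1}.\tag{12}$$

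Let $Y_k:=\|\xi^0_k\|+\|\xi_k\|$, and expand $F^i$ along the segment from $(\hat x,z')$ to $(x_k,u_k)$. There are three contributions to $w_k^i$:

- The value at $(\hat x,z')$ contributes at most $Cd^2/s^{r-1}\le C\lambda d$.
- The variation of $\partial F^i/\partial x^{i-1}$ contributes at most $M(2d+Y_k)Y_k$.
- The dependence on $x^i,\dots,x^r$ contributes at most $MsY_k$.

Thus

$$\|w_k\|\le C\lambda d+C(\lambda+Y_k)Y_k.\tag{13}$$

*Step 3 (nominal steering).* When $w=0$, any $\xi_0$ can be driven to zero in $m$ steps with $Y_k\le C_0\|\xi_0\|$, where $C_0$ depends only on $r,M$. To see this, replace $\xi^i$ by $(D_i\cdots D_1)^{-1}\xi^i$, which reduces the problem to $D_i=I$.

Let $\partial_m\pi(t):=m(\pi(t+1/m)-\pi(t))$. Then $\xi_k^{r-j}=\partial_m^j\pi(k/m)$, for $0\le j\le r$, is a trajectory for every vector polynomial $\pi$. Choose $\pi$ of degree less than $2r$ such that
$$\partial_m^j\pi(0)=\xi_0^{r-j},\qquad\partial_m^j\pi(1)=0\qquad(0\le j<r).$$
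For $m\ge r$, this is interpolation at $2r$ distinct nodes. Its $2r\times2r$ matrix is invertible, and it converges as $m\to\infty$ to the invertible matrix of two-point Hermite interpolation. The inverses are therefore uniformly bounded. So the coefficients of $\pi$, and its derivatives on $[0,2]$, are bounded by $C\|\xi_0\|$. The differences $\partial_m^j\pi$ are averages of these derivatives, which proves the assertion.

*Step 4 (repetition).* Apply this nominal input to the true plant, from a state with $Y:=\|\xi_0\|\le2\lambda$. As long as $Y_k\le(C_0+1)(Y+d)$, (13) gives $\|w_k\|\le C\lambda(Y+d)$. The transition matrices of (12) over at most $m$ steps are bounded by $e^M$. For small $\lambda$, the deviation from the nominal trajectory is therefore at most $(Y+d)/10$, which preserves the assumed bound on $Y_k$.

By induction, the block ends with $\|\xi\|\le(Y+d)/10\le2\lambda$. Its inputs satisfy $\|\xi_k^0\|\le2C_0\lambda\le1$, so they lie in $\mathcal U$. Recompute the input from the measured state after each block. After $C\log(2/d)$ blocks, $\|x-\hat x\|\le\|\xi\|\le d/4$, and hence $\|x-\phi(z')\|\le d/2$. ∎

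## Appendix D. Proof of Lemma 3

Let $\theta_1,\dots,\theta_{2K}$ be orthonormal vectors in $S$. Write $z_i:=\langle\theta_i,z\rangle$ and $z_0:=s$, where $s>0$ is specified below. We construct $\mu\in(0,1/2]$ and a function $G(z)=\sum_{i=1}^{2K}G_i(z_{i-1},z_i)$ with three properties.

- **(P1)** $\nabla G$ is $\frac12$-Lipschitz, $\|\nabla G(0)\|\le1$, and $\Phi(u)=G(u)+\frac\mu2\|u\|^2$ satisfies (SC) or (NC), as required.
- **(P2)** For $i\ge2$, $G_i$ vanishes near every point with $|z_{i-1}|,|z_i|\le\gamma$.
- **(P3)** No point with $|z_j|\le\gamma$ for all $j>K$ is an $\varepsilon$-solution.

*Step 1 (strongly convex chain).* Put
$$\mu=\frac1{128K^2},\qquad s=(2K)^{-1/2},\qquad s_i=s\Big(1-\frac i{4K}\Big),\qquad\delta=\frac s{8K},$$
and define
$$G_i=\frac{w_i}2\,(z_{i-1}-z_i-\delta)_+^2,\qquad w_i:=\frac\mu\delta\sum_{j=i}^{2K}s_j\le\frac18 .$$
Then $G$ is convex, $\nabla G$ is $\frac12$-Lipschitz, $\|\nabla G(0)\|\le1$, and $\mu\ge1/\kappa$.

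At $u^*=\sum_{i\ge1}s_i\theta_i$, each bracket equals $\delta$. The derivative of $\Phi$ along $\theta_i$ is then $\mu s_i-w_i\delta+w_{i+1}\delta=0$, with $w_{2K+1}:=0$. So $u^*$ is the minimizer, and $\|u^*\|\le1$. This gives (P1). Property (P2) holds because $2\gamma<\delta$. Finally, $s_j\ge s/2$ and $\gamma\le s/24$, so a point as in (P3) is at distance at least $\frac{11}{24}s\sqrt K>1/4$ from $u^*$.

*Step 2 (nonconvex chain).* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define
$$G_i=-\mu s^2\,\chi(z_{i-1}/s)\,\big(\tfrac\pi2+\arctan(z_i/s)\big).$$
In the coordinates $z_i$, the Hessian of $G$ is tridiagonal with entries bounded by $C\mu$. Fix an absolute constant $\mu\le1/2$ that makes $\nabla G$ $\frac12$-Lipschitz. Put $s=4\varepsilon/\mu$, $\gamma=s/5$ and $K=\lfloor1/(4\pi s^2)\rfloor$. This defines $c_1$ and $c_2$, and we choose $\varepsilon_0$ so that $K\ge1$.

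We have $\|\nabla G(0)\|=\mu s\le1$, $\Phi(0)<0$, and $\Phi(u)\ge\frac\mu2(\|u\|^2-1)$. This gives (P1), and (P2) holds because $\gamma<s/4$. For (P3), let $i\ge1$ be the first index with $z_i<s/2$, and put $\xi=z_i/s$. Then $\chi(z_{i-1}/s)=1$, and $G_{i+1}$, if present, is nonincreasing in $z_i$. Hence
$$\langle\theta_i,\nabla\Phi(z)\rangle\le\mu s\Big(\xi-\frac1{1+\xi^2}\Big)\le-0.3\,\mu s<-\varepsilon .$$

*Step 3 (the instance).* Take
$$g(x,u)=G(\psi(x)),\qquad J(u,y)=y+\tfrac\mu2\|u\|^2 .$$
The steady-state cost is the function $\Phi$ in (P1). For $u\in\mathcal Q$ and $\|x-\phi(u)\|\le1$, we have $\|\psi(x)\|\le1+\beta$ and $\|\nabla G(\psi(x))\|\le2\beta$. So $\nabla\ell$ is bounded by $3\beta^2$ and is $3\beta^2$-Lipschitz in $x$. Assumption 2 holds.

*Step 4 (an auxiliary run).* Consider a controller that runs for $Kt$ steps, and fix its random seed. Draw the orthonormal vectors $\theta_i$ uniformly at random. In an auxiliary run, answer the steps $(i-1)t\le k<it$, called phase $i$, using $G_1+\dots+G_i$ in place of $G$. These answers involve only $\theta_1,\dots,\theta_i$.

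Fix $j\le2K$, and call a quantity *determined* if it is a function of $\theta_1,\dots,\theta_{j-1}$. The inputs $u_k,u'_k$ with $k\le(j-1)t$ are determined. If $j>K$, so is $\hat u$.

At a step $k<\min\{j,K\}\,t$, the output map is evaluated at the states $x_k$ and $f(x_k,u_k')$. We claim that the readout of each is within $\gamma/2$ of a determined vector of norm at most $R$. If $k\le(j-1)t$, both states are themselves determined. Otherwise, each is reached from the determined state $x_{(j-1)t+1}$ by fewer than $t$ inputs. Replacing those inputs by zero gives a determined state, and slowness proves the claim.

*Step 5 (concentration).* Given $\theta_1,\dots,\theta_{j-1}$, the vector $\theta_j$ is uniform on the unit sphere of a space of dimension at least $\dim S-2K$. For a determined vector $w$ with $\|w\|\le R$, the spherical cap bound [19, Lemma 2.2] gives
$$\Pr\{|\langle\theta_j,w\rangle|>\gamma/2\}\le2\exp\Big(-\frac{(\dim S-2K)\gamma^2}{8R^2}\Big).$$
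Step 4 involves at most $2K(2Kt+1)\le6K^2t$ pairs $(j,w)$, counting $w=\hat u$ for $j>K$. Since $K\le\nu^2$ and $\gamma^{-2}\le C\nu^2$, the hypothesis on $\dim S$ makes the total probability of these events at most $1/3$.

Outside these events, every state $x$ evaluated in phase $i$ satisfies $|\langle\theta_j,\psi(x)\rangle|\le\gamma$ for all $j\ge i$. By (P2), the omitted terms vanish near $\psi(x)$, so the auxiliary answers are the true values and Jacobians. By induction on $k$, the true run equals the auxiliary run. Its output fails by (P3).

Averaging over the seed, there is a choice of $\theta_1,\dots,\theta_{2K}$ for which the success probability is at most $1/3$. A shorter run can be padded to $Kt$ steps, so $N^*>Kt$.

For $t=1$, take $S=\mathbb R^p$ and $g(x,u)=G(u)$. Assumption 2 holds because $\Lambda\ge3$. The evaluation points $u_k,u_k'$ with $k<j$ are determined and have norm at most $2$, so Step 5 applies unchanged. ∎

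## Appendix E. Proofs of Theorem 1 and Corollary 1

*Step 1 (upper bound).* Use (6) with $\eta=\eta_+$. Take $d=\max\{d_i,\kappa^{-3/4}\}$ in case (SC), and $d=\varepsilon$ in case (NC). Since $d\le2$, Lemma 2(i) bounds the state error at the $i$-th query by $2\eta_+i$. The bounds on $n_q$ in Lemma 1 are at most $C\nu^3\zeta$. For small $c$, (9) therefore keeps all gradient errors below $\zeta$, and Lemma 1 applies.

Each query takes at most $3T_1(d,\eta_+)$ steps. In case (NC), this proves the bound. In case (SC), the definition of $\Theta_1$, together with (7) when $1<d\le2$, gives
$$T_1(d,\eta_+)\le\Theta_1(\eta_+)\big(\kappa^{-1/2}+4d_i^{2/3}\big).$$
Summing over $i$ and using Lemma 1(ii) proves the bound.

*Step 2 (a slow readout).* Let $K,\gamma$ be as in Lemma 3. Put $d_0:=\gamma/8\le1/2$ and $t:=T_{p_0}(d_0,\eta_-)$. We claim that $N^*>Kt$. For $t=1$, this is the last assertion of Lemma 3.

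For $t\ge2$, put
$$\Sigma:=(t-1)d_0^{-2}W_{t-1}+\eta_-^2I,\qquad P:=H^\top\Sigma^{-1}H .$$
By minimality of $t$, the matrix $P$ has at least $p_0$ eigenvalues above one. Let $S$ be the span of the corresponding eigenvectors. Let $P_S^{-1}$ act as the inverse of $P$ on $S$ and as zero on $S^\perp$. Define
$$\psi(x):=Zx,\qquad Z:=P_S^{-1}H^\top\Sigma^{-1}.$$
Then $ZH=\mathrm{proj}_S$ and $Z\Sigma Z^\top=P_S^{-1}\preceq I$. Therefore
$$\|Z\|\le1/\eta_-,\qquad(t-1)\,ZW_{t-1}Z^\top\preceq d_0^2I .$$

The first inequality shows that $\psi$ is a $(1/\eta_-,\,2\Gamma/\eta_-)$-readout. Two input sequences in $\mathcal U$ of length less than $t$ differ by at most $4\sqrt{t-1}$ in Euclidean norm. By the second inequality, their readouts differ by at most $4d_0=\gamma/2$. Finally, $3/\eta_-^2=\Lambda$, and (8) shows that $p_0$ meets the dimension requirement of Lemma 3. This proves the claim.

*Step 3 (choice of scale).* In case (NC), $K\ge c\varepsilon^{-2}$ and $d_0\ge\varepsilon/8$. By (7), $Kt\ge c\,\Theta_{p_0}(\eta_-)$.

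In case (SC), fix $d\in[\kappa^{-3/4},1]$ and take $K=\lceil d^{-2/3}/24\rceil$. Since $\kappa\ge600$, we have $K\le\sqrt\kappa/12\le\sqrt{\kappa/128}$. Also $K\le d^{-2/3}$, so $d_0\ge d/272$. By (7),
$$N^*>Kt\ge c\,d^{-2/3}\,T_{p_0}(d,\eta_-).$$
Taking the supremum over $d$ proves Theorem 1.

*Step 4 (replicated systems).* Replication leaves $\tau$, $\Gamma$ and $T_1$ unchanged, and multiplies the multiplicities of the eigenvalues in (4). With at least $p_0$ copies, $T_{p_0}=T_1$.

By the Cayley–Hamilton theorem, the range of $H$ lies in that of $W_t$ for all large $t$, so $T_1(d,0)$ is finite. A positive eigenvalue in (4) at $\eta=0$ remains positive for small $\eta$. Hence, for fixed $d$, we have $T_1(d,\eta)=T_1(d,0)$ for all small $\eta$.

Choose $\Lambda$ so large that this holds at $\eta_-$ for $d=\varepsilon$ in case (NC), and for the finitely many $d=2^{-l}\in[\kappa^{-3/4},1]$ in case (SC). Rounding $d$ up to a power of two gives $\Theta_1(\eta_-)\ge2^{-2/3}\Theta_1(0)$. Since also $\Theta_1(\eta_+)\le\Theta_1(0)$, Corollary 1 follows. ∎

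## Appendix F. Proof of Theorem 2

*Step 1 (upper bound).* Use Lemma 2(ii) with $\vartheta=c\zeta/\Lambda$. By (9), Lemma 1 applies. Before the $i$-th transfer, the distance to the new steady state is at most $\vartheta+Cd_i$. The total time is therefore at most
$$C\log^2(\Lambda\nu)\Big(n_q+\tau n_q\vartheta^{1/r}+\tau\sum_id_i^{1/r}\Big).$$

In case (NC), $\vartheta\le\varepsilon$, and Lemma 1(i) gives the result. In case (SC), $\vartheta\le\kappa^{-3/4}$, so Lemma 1(iii) bounds the first two terms. It also bounds the third when $r=1$. For $r\ge2$, Hölder's inequality gives
$$\sum_id_i^{1/r}\le n_q^{1-2/r}\Big(\sum_id_i^{1/2}\Big)^{2/r}\le\kappa^{1/2-3/(4r)}(\log\nu)^C .$$

*Step 2 (a readout).* Differentiate $F(\phi(u),u)=0$ in a direction $\xi^0$, and write $\xi^i=\nabla\phi^i(u)\xi^0$. This gives
$$\xi^{i-1}=-\Big(\frac{\partial F^i}{\partial x^{i-1}}\Big)^{-1}\sum_{j\ge i}\frac{\partial F^i}{\partial x^j}\,\xi^j .$$
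Back substitution yields $\|\xi^0\|\le C\|\xi^r\|$, so $\|\nabla\phi^r(u)^{-1}\|\le C$ everywhere.

Hadamard's theorem states that a continuously differentiable map of $\mathbb R^p$ with uniformly bounded inverse Jacobian is a diffeomorphism of $\mathbb R^p$ [20, Theorem 5.3.10]. We may therefore define
$$\psi(x):=(\phi^r)^{-1}(x^r).$$
By Appendix A, its Jacobian is bounded by $C$ and $C$-Lipschitz. Since $\psi(x_0)=0$, it is bounded by $C$ on reachable states. So $\psi$ is a $(C,C)$-readout with $S=\mathbb R^p$.

*Step 3 (slowness).* Run two input sequences of length less than $t$ from the same reachable state. Let $a_i$ be the largest difference between their $i$-th blocks over the run, with $a_0\le4$ for the inputs. Put $A_i:=\sum_{j\ge i}a_j$. By Appendix A, $A_0\le C$.

The block $F^i$ is $M$-Lipschitz and depends only on blocks $i-1,\dots,r$. Hence $a_i\le M\frac{t-1}\tau A_{i-1}$, and so $A_i\le rM\frac{t-1}\tau A_{i-1}$ for $i\ge1$. It follows that
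$$a_r\le C\Big(\frac{t-1}\tau\Big)^r .$$
For small $c$, the readout is therefore $(t,\gamma/2)$-slow with $t=1+\lfloor c\tau\gamma^{1/r}\rfloor$.

*Step 4 (lower bound).* Lemma 3 now gives $N^*\ge cK(1+\tau\gamma^{1/r})$. In case (NC), this is the claim. In case (SC), the choice $K=\lfloor\sqrt{\kappa/128}\rfloor$ gives $N^*\ge c(\sqrt\kappa+\tau\kappa^{1/2-3/(4r)})$, and the choice $K=1$ gives $N^*\ge c\tau$. Together they give $N^*\ge c\,\Theta$. ∎

## References

[1] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annual Reviews in Control*, vol. 57, 100941, 2024.

[2] S. Huang and S. Grammatico, "Sequential feedback optimization with application to wind farm control," arXiv:2507.15127, 2025.

[3] S. Huang and S. Grammatico, "Hybrid sequential feedback optimization for wind farm power maximization," arXiv:2609.17859, 2026.

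[4] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Automatic Control*, vol. 66, no. 2, pp. 611–624, 2021.

[5] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443, 2026.

[6] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," *European Journal of Control*, 101308, 2025.

[7] N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903, 2025.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

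[11] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *Proc. ALT*, 2020.

[12] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[13] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," in *Proc. ICML*, 2020.

[14] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *Proc. NeurIPS*, 2020.

[15] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optimization*, vol. 2, no. 4, pp. 649–664, 1992.

[16] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optimization*, vol. 23, no. 2, pp. 1092–1125, 2013.

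[17] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Machine Learning Research*, vol. 22, 2021.

[18] T. I. Seidman, "How violent are fast controls?" *Mathematics of Control, Signals and Systems*, vol. 1, pp. 89–95, 1988.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.

[20] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
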